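# A Second-Moment Proof that Nearest Neighbors Is Not Robust to Adversarial Examples

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier used in a safety-critical system should not change its prediction when its input is slightly perturbed. Wang, Jha and Chaudhuri proved that $k$-nearest neighbors with fixed $k$ fails this requirement where labels are noisy: its robustness radius tends to zero in probability. Their proof packs many small balls near the test point, controls the number of samples in each, and searches among them for unanimous votes.

We give a simpler proof, which consists of one second-moment computation and looks at only two query points. It proves the full theorem under a weaker hypothesis, and shows that a constant fraction of every small neighborhood is adversarial. We also revisit the same authors' guarantee for a modified nearest neighbor classifier. That guarantee is false as stated; we give a counterexample and a short proof of a corrected version.

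## 1 Introduction

An adversarial example is a slightly perturbed input on which a trained classifier changes its answer. A basic question is whether such examples disappear once there is enough training data. For nearest neighbors, Wang, Jha and Chaudhuri [9] showed that they do not. If both labels can occur at a point $x$ and $k$ is fixed, then under mild regularity conditions the distance from $x$ to the closest adversarial example tends to zero. This is Theorem 3.2 of [9]. We regard it as the main theorem of that paper, and it reappears unchanged as Theorem 3.1 of the conference version [10].

The original proof locates points of both predicted labels near $x$. It constructs $m$ disjoint balls of positive mass, and uses Hoeffding's inequality and a union bound to put $k$ samples in each. It then bounds, for each label, the probability that no ball votes unanimously for that label. Finally, it tunes $m$ and the sample size to balance three failure probabilities.

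In this paper, we average the classifier instead of searching it. If the classifier is robust at $x$, then its average over a small ball around $x$ is $0$ or $1$. But predictions at two distinct points eventually use disjoint sets of training labels, so the average converges in mean square to a constant. Label noise puts this constant strictly between $0$ and $1$. The argument needs no packing, no exponential inequality and no tuning of parameters.

The other principal result of [9] is Theorem 4.6, a finite sample guarantee for an algorithm called RobustNN; the conference version replaces both the algorithm and the guarantee. We show that this theorem is false as stated, and prove a corrected version with the same large sample consequences.

**Related Work.** The closest work is [9, 10], and we know of no proof of the non-robustness theorem for general $k$ outside it. We share with that proof the observation that disjoint sets of neighbors carry independent labels.

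The convergence of nearest neighbors to the query point, and the resulting limit law of a single prediction, go back to Cover and Hart [4]. Wagner [8] showed that the error rate of 1-nearest neighbor, conditioned on the training set, converges to a constant. Our convergence statement is a local analogue of his, and the second-moment method itself is standard. What we add is the observation that this computation, carried out in a small ball, yields non-robustness. We prove the nearest neighbor facts that we need.

Label noise is also known to create adversarial examples for classifiers that fit every training label [1, 6, 7]; this property holds for $k=1$ but not for general $k$. For growing $k$ with $k/n\to0$, [3] proves a robust form of consistency when $k/\log n\to\infty$, and gives a distribution on $[0,1]$ where it fails when $k=O(\log n)$. Finally, [11, 2] study pruning defenses that resemble RobustNN, with a different selection rule and performance measure.

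## 2 The Setting

### 2.1 Data and Notation

Instances lie in a separable metric space $(\mathcal X,d)$, which in [9] is a subset of Euclidean space. Closed and open balls in $\mathcal X$ are written $B(x,t)$ and $B^o(x,t)$.

Let $(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. examples with labels in $\{0,1\}$, marginal $X_i\sim\mu$, and $\eta(x)=\Pr(Y_i=1\mid X_i=x)$. The first $n$ of them form the training set $S_n$. The support $\operatorname{supp}(\mu)$ consists of the points around which every ball of positive radius has positive mass. By separability, it has mass $1$.

### 2.2 Robustness

We use the following definitions from [9]. As there, the sets whose probabilities they involve are taken to be measurable.

**Definition 2.1 (Robustness Radius).** For a classifier $f$ and an instance $x$,
$$\rho(f,x)=\inf\{d(x,x') : x'\in\mathcal X,\ f(x')\ne f(x)\}.$$

**Definition 2.2 (R-accuracy).** Let $g(x)=\mathbb 1(\eta(x)\ge 1/2)$ be the Bayes optimal classifier. For $r>0$,
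$$\mathrm{Racc}(f,r)=\mu\{x : f(x)=g(x),\ \rho(f,x)\ge r\}.$$

### 2.3 The Nearest Neighbor Classifier

Let $X_n^{(i)}(z)$ be the $i$-th closest instance to $z$ in $S_n$, with ties broken by index, and let $Y_n^{(i)}(z)$ be its label. For $n\ge k$, the $k$-nearest neighbor classifier is
$$A_k(S_n,z)=\mathbb 1\big(Y_n^{(1)}(z)+\dots+Y_n^{(k)}(z)\ge k/2\big).$$
It is determined by finitely many comparisons of distances, so it is jointly measurable in $S_n$ and $z$.

## 3 The Non-robustness of Nearest Neighbors

**The Main Theorem.** We prove the following statement in Appendix A.

**Theorem 3.1.** *Fix $k\ge1$ and $x\in\operatorname{supp}(\mu)$. Suppose that (a) $\mu$ has no atoms in a neighborhood of $x$, (b) $\eta(x)\in(0,1)$, and (c) $\eta$ is continuous in a neighborhood of $x$. Then $\rho(A_k(S_n,\cdot),x)\to0$ in probability.*

An absolutely continuous measure has no atoms, so this contains both Theorem 3.1 and Theorem 3.2 of [9]. It also covers densities on embedded manifolds, an extension that [10] expects to require a more complex proof. Condition (a) cannot simply be dropped: if $\mu$ is a point mass, then the classifier is constant.

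The simplification concerns general $k$. For $k=1$ it is enough to find two oppositely labeled samples near $x$, as in [9].

**The Mass of Adversarial Examples.** The proof also shows how much of a neighborhood is adversarial. Let
$$q(z)=\Pr\big(\mathrm{Binomial}(k,\eta(z))\ge k/2\big).$$

**Corollary 3.2.** *Under the hypotheses of Theorem 3.1, fix a sufficiently small $t>0$. Let $\nu$ be $\mu$ conditioned on $B^o(x,t)$, and let $w=\int q\,d\nu$. Then $0<w<1$, and for every $\gamma>0$, with probability tending to $1$,*
$$\nu\{z : A_k(S_n,z)\ne A_k(S_n,x)\}\ \ge\ \min(w,1-w)-\gamma .$$

Thus an adversary who knows nothing about the training set, and merely draws a point from $\nu$, succeeds with probability bounded away from zero for large $n$.

## 4 The Modified Nearest Neighbor Classifier

We now turn to Theorem 4.6 of [9]. This section is independent of Section 3.

### 4.1 Algorithm

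Fix $r,\Delta>0$. Call a labeled set *separated* if any two of its points with different labels are more than $2r+2\Delta$ apart. Call $V\subseteq\mathcal X$ separated if it is separated when labeled by $g$. For a labeled set $S$, let
$$C(S)=\bigcup_{(x,y)\in S}B(x,\Delta).$$

RobustNN receives $S_n$ and an independent sample of $m$ unlabeled points from $\mu$, with empirical measure $\hat\mu$. Following the description in the text of [9], it selects a nonempty separated subset $\hat S\subseteq S_n$ that maximizes $\hat\mu(C(\hat S))$. It returns $\hat f=A_1(\hat S,\cdot)$.

### 4.2 Performance Guarantees

Let $G$ be the set of $x$ such that $\eta$ is identically $0$ or identically $1$ on $B(x,\Delta)$; this is $\mathcal X_{0,\Delta}$ in [9]. For $\delta\in(0,1]$ and a separated set $V$, put
$$\epsilon=\sqrt{\frac{2\ln(1/\delta)+n}{2m}},\qquad c=\int_V\Big[1-\tfrac12\mu(B(x,\Delta))\Big]^n d\mu(x).$$

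**The Original Statement.** For a separated $V$ of maximum mass and absolutely continuous $\mu$, Theorem 4.6 of [9] asserts that
$$\mathbb E\,\mathrm{Racc}(\hat f,r)\ge\mu(V)-c-\epsilon-2\delta-(1-\mu(G)),\tag{1}$$
and that, with probability at least $1-3\delta$,
$$\mathrm{Racc}(\hat f,r)\ge\mu(V)-c/\delta-\epsilon-(1-\mu(G)).\tag{2}$$

**Proposition 4.1.** *Both (1) and (2) can fail, even when $\mu$ is absolutely continuous, $\eta$ is continuous and $\mu(G)=1$.*

The counterexample is in Appendix C. The error arises in Lemma B.3 of [9], which compares $\hat S$ with a set of training points lying in $V$. Its proof counts every correctly labeled sample in $B(x,\Delta)$ as a member of that set, including those outside $V$.

**A Corrected Statement.** The remedy is to intersect the ball with $V$. Define
$$c'=\int_V\Big[1-\tfrac12\mu(V\cap B(x,\Delta))\Big]^n d\mu(x).$$

**Theorem 4.2.** *For every data distribution and every measurable separated set $V$,*
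$$\mathbb E\,\mathrm{Racc}(\hat f,r)\ge\mu(V)-c'-\sqrt{\frac{n\ln2}{2m}}-(1-\mu(G)).\tag{3}$$
*Also, with probability at least $1-3\delta$,*
$$\mathrm{Racc}(\hat f,r)\ge\mu(V)-c'/\delta-\sqrt2\,\epsilon-(1-\mu(G)).\tag{4}$$

The proof, in Appendix B, condenses the comparison argument of [9] into one chain of inequalities. Apart from the change from $c$ to $c'$, bound (3) is stronger than (1). Bound (4) has an extra factor $\sqrt2$. The argument of [9] needs a larger constant too: its Lemma B.4 adds two square roots whose sum lies between $\epsilon$ and $\sqrt2\,\epsilon$. We have not determined whether the factor can be removed.

Almost every $x\in V$ lies in the support of the restriction of $\mu$ to $V$. Hence $c'\to0$ by bounded convergence, and the large sample guarantee, for $n\to\infty$ and $n/m\to0$, is unaffected.

## A Proofs for Section 3

*Proof (of Theorem 3.1).* Write $f_n=A_k(S_n,\cdot)$. Take any $t>0$ so small that, on $U=B^o(x,t)$, the measure $\mu$ has no atoms and $\eta$ is continuous with values in $(0,1)$. Since $\mu(U)>0$, we may set
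$$\nu=\mu(\cdot\mid U),\qquad W_n=\int f_n\,d\nu,\qquad w=\int q\,d\nu,$$
where $q(z)=\Pr(\mathrm{Binomial}(k,\eta(z))\ge k/2)$. We have $0<q<1$ on $U$, so $0<w<1$.

If $\rho(f_n,x)\ge t$, then $f_n$ is constant on $U$, so $W_n\in\{0,1\}$. Therefore, by Fubini's theorem,
$$
\begin{aligned}
\min(w,1-w)^2\,\Pr\big(\rho(f_n,x)\ge t\big)&\le\mathbb E(W_n-w)^2\\
&=\iint\mathbb E\big[(f_n(z)-q(z))(f_n(z')-q(z'))\big]\,d\nu(z)\,d\nu(z').
\end{aligned}\tag{5}
$$
It suffices to show that the right side tends to $0$. As $\nu$ has no atoms, almost every pair $(z,z')$ consists of distinct points of $U\cap\operatorname{supp}(\mu)$. Fix such a pair, and condition on the instances $\mathbf X=(X_1,X_2,\dots)$. The labels are then independent, with means $\eta(X_i)$.

Each of the balls $B(z,1/j)$, $j\ge1$, has positive mass, so almost surely each contains infinitely many $X_i$. Hence the $k$ nearest neighbors of $z$ converge to $z$, and likewise for $z'$. This has two consequences.

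1. $\mathbb E[f_n(z)\mid\mathbf X]\to q(z)$, and likewise for $z'$. Indeed, this conditional mean is a fixed polynomial in the $k$ numbers $\eta(X_n^{(i)}(z))$. All of them tend to $\eta(z)$, where the polynomial equals $q(z)$.
2. For all large $n$, the points $z$ and $z'$ have no neighbor in common, so $f_n(z)$ and $f_n(z')$ are independent given $\mathbf X$.

Thus, almost surely, $\mathbb E[(f_n(z)-q(z))(f_n(z')-q(z'))\mid\mathbf X]$ is eventually a product of two factors that tend to $0$. It is bounded by $1$ in absolute value. Bounded convergence, first over $\mathbf X$ and then over $(z,z')$, shows that the right side of (5) tends to $0$. $\square$

*Proof (of Corollary 3.2).* The mass in question is either $W_n$ or $1-W_n$, and we have just shown that $W_n\to w$ in mean square. $\square$

## B Proof of the Corrected Guarantee in Section 4

We use Hoeffding's bounds [5]. If $Z$ is the centered average of $m$ independent $[0,1]$-valued random variables, then $\mathbb Ee^{\lambda Z}\le e^{\lambda^2/(8m)}$ for all real $\lambda$. Also, for $u\ge0$, each of $\Pr(Z>u)$ and $\Pr(Z<-u)$ is at most $e^{-2mu^2}$.

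*Proof (of Theorem 4.2).* Suppose that $x$ is within $\Delta$ of $x_0$, where $(x_0,y_0)\in\hat S$. Every point of $B(x,r)$ is within $r+\Delta$ of $x_0$. By separation, it is farther than $r+\Delta$ from every point of $\hat S$ with the other label. So $\hat f=y_0$ on $B(x,r)$.

Almost surely, $Y_i=\eta(X_i)$ whenever $\eta(X_i)\in\{0,1\}$. On this event, $x\in G$ implies $y_0=g(x)$. Hence $\mathrm{Racc}(\hat f,r)\ge\mu(C(\hat S)\cap G)$.

Now define
$$T=\{(X_i,Y_i)\in S_n : X_i\in V,\ Y_i=g(X_i)\},\qquad Z_S=\hat\mu(C(S))-\mu(C(S)),\qquad M=\max_{S\subseteq S_n}Z_S.$$
The set $T$ is separated, so $\hat\mu(C(\hat S))\ge\hat\mu(C(T))$; this is trivial if $T$ is empty. Therefore
$$\mathrm{Racc}(\hat f,r)+1-\mu(G)\ \ge\ \mu(C(\hat S))\ \ge\ \hat\mu(C(T))-M\ \ge\ \mu(V)-\mu(V\setminus C(T))+Z_T-M.\tag{6}$$

For fixed $x$, each training point belongs to $T$ and lies in $B(x,\Delta)$ with probability at least $\frac12\mu(V\cap B(x,\Delta))$. By independence and Fubini's theorem, $\mathbb E\,\mu(V\setminus C(T))\le c'$.

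Given $S_n$, each $Z_S$ is a centered average of $m$ independent indicators. So $\mathbb EZ_T=0$, and Jensen's inequality gives, for $\lambda>0$,
$$e^{\lambda\mathbb EM}\le\mathbb E\sum_{S\subseteq S_n}e^{\lambda Z_S}\le2^ne^{\lambda^2/(8m)}.$$
The choice $\lambda=\sqrt{8mn\ln2}$ yields $\mathbb EM\le\sqrt{n\ln2/(2m)}$. Taking expectations in (6) proves (3).

For (4), each of the inequalities
$$\mu(V\setminus C(T))\le\frac{c'}{\delta},\qquad -Z_T\le\sqrt{\frac{\ln(1/\delta)}{2m}},\qquad M\le\sqrt{\frac{\ln(1/\delta)+n}{2m}}$$
fails with probability at most $\delta$. The first follows from Markov's inequality, the second from Hoeffding's bound, and the third from Hoeffding's bound summed over the $2^n$ subsets. The two square roots add up to at most $\sqrt2\,\epsilon$, so (6) gives (4). $\square$

## C A Counterexample to the Original Guarantee

*Proof (of Proposition 4.1).* Work in $\mathbb R^{2001}$ with orthonormal basis $e_0,\dots,e_{2000}$. Take
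$$r=1,\qquad\Delta=5,\qquad n=100,\qquad m=10^6,\qquad\delta=1/20,$$
so that $2r+2\Delta=12$.

**The distribution.** The measure $\mu$ is a mixture of uniform distributions on balls of radius $0.1$, which we call hubs and leaves.

- Class $0$ has a hub centered at $0$ and leaves centered at $4e_i$, for $1\le i\le1000$.
- Class $1$ has a hub centered at $11e_0$ and leaves centered at $11e_0+4e_i$, for $1001\le i\le2000$.

Each hub has mass $1/10$ and each leaf has mass $1/2500$, so each class has mass $1/2$. Let $\eta$ be $0$ where the $e_0$-coordinate is at most $5.25$, be $1$ where it is at least $5.75$, and be linear in between. Then labels agree with classes, and $\mu(G)=1$.

The distance between points of two balls is within $0.2$ of the distance between their centers. This gives the following table.

| Pair of balls | Distance between centers | Distance between points |
|---|---|---|
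| Hub and leaf of the same class | $4$ | less than $5$ |
| Two leaves of the same class | $\sqrt{32}$ | more than $5$ |
| Hub and any ball of the other class | $11$ or $\sqrt{137}$ | strictly between $5$ and $12$ |
| Leaves of different classes | $\sqrt{153}$ | more than $12$ |

**The claimed bounds.** The union $V$ of all leaves is separated and has mass $0.8$. This is the maximum, since a separated set that meets a hub misses the entire other class.

Every $x\in V$ has its own hub inside $B(x,\Delta)$, so $c\le0.95^{100}<0.006$. Also $\epsilon<0.01$. Thus (1) would give $\mathbb E\,\mathrm{Racc}(\hat f,r)\ge0.68$, and (2) would give $\mathrm{Racc}(\hat f,r)\ge0.67$ with probability at least $0.85$.

**The actual output.** With probability $1-0.8^{100}$, some training point lies in a hub. The singleton consisting of that point is separated, and its cover $K$ has mass $1/2$.

A separated subset of $S_n$ that contains both labels has no hub point. Within the support of $\mu$, its cover therefore lies in the union $H$ of the two hubs and the leaves that contain a training point. We have
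$$\mu(H)\le0.2+\frac{100}{2500}=0.24.$$

The sets $K$ and $H$ depend only on $S_n$. By Chebyshev's inequality, each of their empirical masses differs from its true mass by $0.1$ or more with probability at most $25/m$. So, with probability greater than $0.99$, a hub point is sampled and $\hat\mu(K)>\hat\mu(H)$.

On this event $\hat S$ contains only one label, so $\hat f$ is constant and $\mathrm{Racc}(\hat f,r)=1/2$. This contradicts (2). It also gives $\mathbb E\,\mathrm{Racc}(\hat f,r)<0.51$, which contradicts (1). $\square$
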